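# Scheduling chains and trees of jobs with bounded processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Bevern et al. (DOOR 2016) showed that makespan minimization on parallel identical machines is hard for three chains of long jobs, and for short jobs under partial orders of small width. We ask what happens when the order is simple and the jobs are short at the same time. We show that disjoint chains of jobs of lengths 1 and 2 are NP-hard to schedule. For lengths at most 4, the problem is W[1]-hard parameterized by the number of chains. Both results hold with only one more chain than machines. In contrast, we show that in-forests and out-forests can be scheduled optimally in polynomial time for every fixed number of machines and every fixed bound on the processing times. For unequal processing times, such algorithms were known for two machines and lengths in {1,2} or in {1,3}.

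## 1 Introduction

We study the following problem for jobs of bounded length.

**Problem 1.1 (P|prec|$C_{\max}$).**
*Input:* A number $m$ of machines, $n$ jobs with positive integer lengths $p_j\le p_{\max}$, and a partial order $\preceq$ on the jobs.
*Find:* Starting times $s_j\in\mathbb N$ such that $s_i+p_i\le s_j$ whenever $i\prec j$, at most $m$ jobs run at any time, and the makespan $\max_j(s_j+p_j)$ is minimum.

Without precedence constraints, the problem is fixed-parameter tractable parameterized by $p_{\max}$. Mnich and Wiese [16], who proved this, asked whether it extends to P|prec|$C_{\max}$ with the width $w$ of the order as an additional parameter.

Van Bevern et al. [1] gave two hardness results for two machines. The first is weak NP-hardness for three chains (see also [12]), and it needs long jobs. The second is W[2]-hardness parameterized by $w$ for lengths 1 and 2, recently strengthened to XNLP-completeness [4]. It needs an order that repeatedly forks and joins. This suggests the question of whether any hardness remains when *both* ingredients are taken away. We answer it for chains and, more generally, for forests.

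**Hardness for chains.** We prove two results, both for instances with $w=m+1$. Instances with $w\le m$ are trivial.

(1) P|chains, $p_j\in\{1,2\}$|$C_{\max}$ is NP-hard.

(2) P|chains, $p_j\le4$|$C_{\max}$ is W[1]-hard parameterized by $w$.

Result (1) is sharp, since Hu's algorithm [13] schedules forests of unit jobs. Du and Leung [8] proved NP-hardness for trees with lengths in $\{1,k\}$, where $k$ is part of the input. Result (2) answers the question of Mnich and Wiese negatively even for disjoint chains. Earlier parameterized hardness results for chains of short jobs rely on delays [5] or on release dates and deadlines [11].

**An algorithm for forests.** Our main result is the following.

(3) For in-forests and out-forests, an optimal schedule is computable in $n^{f(m,p_{\max})}$ time for a computable function $f$.

To our knowledge, the only earlier exact polynomial-time algorithms for arbitrary trees with unequal lengths are for two machines, with lengths in $\{1,2\}$ (Nakajima, Leung, and Hakimi [17]) or in $\{1,3\}$ (Du and Leung [9]). Kaufman [15] showed that list scheduling misses the optimum by at most $p_{\max}$. Recent preprints handle arbitrary orders on a fixed number of machines [14, 18], but only for unit jobs.

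Under the usual complexity assumptions, each restriction in (3) is needed. The number of machines must be bounded by (1), and the lengths must be bounded by the hardness for three chains. By (2), the degree of the polynomial cannot be an absolute constant. Finally, forests cannot be replaced by series-parallel orders: the second reduction in [1] produces such orders, and it starts from the NP-hard Binary Shuffle Product problem [20].

**Preliminaries.** All times are integers. *Slot* $u$ is the interval $[u,u+1)$. We write $C_j=s_j+p_j$, and $\|A\|$ for the total length of a job set $A$. A schedule is *full* if it runs $m$ jobs in each slot before its makespan.

In an *in-forest*, each job $j$ has at most one direct successor $j^+$. The *subtree* of $j$ consists of $j$ and all its predecessors. A *path* is a sequence $j,j^+,j^{++},\dots$ of any length. An *out-forest* is a reversed in-forest. For parameterized complexity, see [6].

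## 2 Chains of short jobs

Section 2.1 proves (1). Section 2.2 shows hardness of an auxiliary problem about counters, from which Section 2.3 derives (2).

We specify a chain by its set $B$ of *breakpoints*, the total lengths of its prefixes (including 0). Given a time bound $T$, its *slack* is $T-\max B$. A chain *rests* in a slot if none of its jobs runs there.

**Observation 2.1.** Consider $m+1$ chains whose slacks are nonnegative and sum to $T$. They have a schedule of makespan $T$ on $m$ machines if and only if the slots $0,\dots,T-1$ can be partitioned among them as follows: a chain with slack $\sigma$ and breakpoints $B$ gets slots $u_0<\dots<u_{\sigma-1}$ with $u_i-i\in B$ for all $i$.

Indeed, the total length is $mT$, so exactly one chain rests in each slot. A chain that rested $i$ times before slot $u$ has been processed for $u-i$ time units.

### 2.1 NP-hardness for lengths one and two

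**Theorem 2.2.** P|chains, $p_j\in\{1,2\}$|$C_{\max}$ is NP-hard, even for $m+1$ chains.

*Proof.* Satisfiability is NP-hard when clauses have two or three literals and each variable occurs at most three times [19]. After removing pure variables and flipping signs, each variable occurs once negatively and at most twice positively. Let the variables be $0,\dots,\nu-1$. The number $\gamma$ of clauses is at most $2\nu$.

The positive occurrences of $x$ *own* the slots $10x+1$ and $10x+3$, one each. The negative occurrence owns $10x+9$. Let $T=10\nu+1$ and $E=\{0,2,\dots,10\nu\}$. Create the following chains of slack one:

- $5\nu+1$ chains with $B=E$;
- for each variable $x$, a chain with $B=E\cup\{10x+5\}$;
- for each clause, a chain whose breakpoints are $E$ and the slots owned by its occurrences;
- $2\nu-\gamma$ filler chains with $B=\{0,\dots,10\nu\}$.

For each variable $x$, also create a chain of slack two. Its breakpoints are the even numbers up to $10x$, the numbers $10x+\{1,2,4,5,7,8\}$, and the odd numbers from $10x+9$ to $10\nu-1$. All lengths are 1 or 2, and the slacks sum to $T$. Let $m$ be the number of chains minus one.

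We apply Observation 2.1. The first two kinds of chains take all even slots and all slots $10x+5$. For the slack-two chain of $x$, the first rest is thus at $10x+1$ or at least at $10x+7$. The second rest is at $10x+9$ or at most at $10x+3$. Its possible pairs of rests are therefore exactly
$$10x+\{1,3\},\qquad 10x+\{1,9\},\qquad 10x+\{7,9\}.$$
In a schedule of makespan $T$, clause chains hence never use both a positive and the negative occurrence of a variable. This yields a satisfying assignment.

Conversely, given a satisfying assignment, use the third pair for true variables and the first pair for false ones. Each clause chain takes the slot of a true occurrence, and the fillers take the remaining slots. ∎

### 2.2 W[1]-hardness for monotone counters

As in [1, 2], we will store numbers in the delays of chains. The next problem resembles the counter machines of Bodlaender et al. [3]. Here, however, there are few checks, and counters interact only through the sum of all of them.

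**Problem 2.3 (Monotone Counters).**
*Input:* A number $U$ in unary, sets $D_{i,c}\subseteq\{1,\dots,U-1\}$ for counters $i=1,\dots,k$ and checkpoints $c=1,\dots,q$, and targets $k\le x_1\le\dots\le x_q\le k(U-1)$.
*Parameter:* $k+q$.
*Question:* Are there $y_{i,c}\in D_{i,c}$, nondecreasing in $c$, with $\sum_i y_{i,c}=x_c$ for all $c$?

**Lemma 2.4.** Monotone Counters is W[1]-hard.

*Proof.* We reduce from Grid Tiling with $\le$. Each cell $z$ of a $\kappa\times\kappa$ grid has a set $S_z\subseteq\{1,\dots,\nu\}^2$. One must choose $\sigma_z\in S_z$ so that first coordinates are nondecreasing along columns and second coordinates along rows. This is W[1]-hard parameterized by $\kappa$ [6, Chapter 14].

Number the cells $1,\dots,\kappa^2$ row by row, alternating the direction. Adjacent cells $z<z'$ form an *edge* $f$. Its constraint reads $g_f(\sigma_z)\ge g_f(\sigma_{z'})$, where $g_f$ is a coordinate or its negative.

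Give horizontal edges a color $\chi(f)\in\{0,1\}$ according to the parity of $z$. Give vertical edges a color in $\{2,3\}$ according to the parity of the row of $z$. For two edges of the same color, the intervals $[z,z']$ have no common endpoint and are disjoint or nested.

The checkpoints are $1,\frac32,2,\dots,\kappa^2$. For now, a counter has a value only while it is *active*, and the active values must sum to zero at each checkpoint. Let $Q=k\nu+1$, where $k$ is the number of the following counters.

- Each cell $z$ has a counter that is active only at $z$. Its allowed values are $\sum_{f\ni z}Q^{\chi(f)}g_f(\sigma)$ for $\sigma\in S_z$.
- Each edge $f$ has a *carrier*, active on $[z,z']$, and a *cover*, active on $(z,z')$. Their allowed values are $Q^{\chi(f)}\alpha$ with an integer coefficient $|\alpha|\le\nu$.

By the choice of $Q$, the values sum to zero if and only if the coefficients of each color do.

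Given a tiling, assign the cover of $f$ the coefficient $g_f(\sigma_z)$. Assign its carrier $-g_f(\sigma_z)$ before $z'$ and $-g_f(\sigma_{z'})$ at $z'$. All counters are nondecreasing and all sums vanish.

Conversely, take a solution, and let the cell counters define the $\sigma_z$. We claim that the carrier and cover of each edge $f$ cancel throughout $(z,z')$. Assume this for all edges of the same color that enclose $f$. At $z+\frac12$ and $z'-\frac12$, only these edges and $f$ contribute to that color. The two counters of $f$ thus cancel at both points, and by monotonicity in between. This proves the claim.

By the claim for the enclosing edges, the carrier of $f$ has coefficient $-g_f(\sigma_z)$ at $z$ and $-g_f(\sigma_{z'})$ at $z'$. Its monotonicity is the constraint of $f$.

To obtain the format of Problem 2.3, replace each active value $v$ by $Q^4+1+v$. Force a counter to be $1$ before it is active and $2Q^4+1$ afterwards. Let $U=2Q^4+2$, and take as targets the sums obtained when all $v$ are zero. ∎

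### 2.3 W[1]-hardness parameterized by the number of chains

**Theorem 2.5.** P|chains, $p_j\le4$|$C_{\max}$ is W[1]-hard parameterized by the number of chains, even for $m+1$ chains.

**Construction 2.6.** Take an instance of Monotone Counters. *Round* $\tau$ is the interval $[4\tau,4\tau+4)$, and a *stage* consists of $k(U+q)+1$ consecutive rounds. For each checkpoint $c$ in turn, there is an *empty* stage followed by stages $(c,0),\dots,(c,k+1)$. One more empty stage comes last. Let $\Theta$ be the number of rounds, let $T=4\Theta$, and let $\tau_{c,i}$ be the first round of stage $(c,i)$.

There are $k+1$ *main chains*, made of *long jobs* of length 4 and *marks* of length 2.

- Counter chain $i$ has $\Theta-(U+q)$ long jobs. For each $c$, it has a mark after $\tau_{c,i}$ long jobs.
- The *clock* has $k(U+q)$ long jobs. For each $c$, it has one mark after $x_c+k(c-1)$ long jobs and one after $x_c+kc$ long jobs.

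Each stage $(c,i)$ contains a *list* of rounds. This is $\tau_{c,i}+(c-1)+D_{i,c}$ for $1\le i\le k$, and $\{\tau_{c,i}\}$ for $i\in\{0,k+1\}$. There are $r=q(k+2)$ lists and equally many marks.

Let $B_0=\{0,T-1\}\cup\{4\tau+1\mid 0\le\tau<\Theta\}$. Add $2r$ chains of slack one, called *guards*. Of these, $r$ *plain* guards have breakpoints $B_0$. For each list $X$, one guard has breakpoints $B_0\cup\{4\tau+2\mid\tau\in X\}$. Finally, let $m=k+2r$.

The construction takes polynomial time. It creates $m+1$ chains with job lengths at most 4 and total length $4k\Theta+2r+2r(T-1)=mT$.

**Lemma 2.7.** In a schedule of makespan $T$, long jobs coincide with rounds, and each round has $k$ of them. Moreover, there is a bijection from marks to lists such that each mark runs in slots $4\tau+1$ and $4\tau+2$ for some $\tau$ in its list.

*Proof.* Main chains begin and end with long jobs, and no guard can rest in slot $2$ or $T-2$. If a guard rested in slot $0$ or $T-1$, then no chain could rest in slot $2$ or $T-2$, respectively. So guards rest only in slots congruent to 1 or 2 modulo 4. Let $n_1$ and $n_2$ count these rests, so that $n_1+n_2=2r$.

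Draw an arc $s_j\to C_j$ for each job of a main chain. Draw an arc $u+1\to u$ for each slot $u$ in which a guard rests. A slot has $k+1$ main jobs if a guard rests in it, and $k$ otherwise. The arcs thus form a flow of value $k$ from $0$ to $T$.

Let $\mu_i$ count the marks that start at a time congruent to $i$ modulo 4. Summing flow conservation over the residue classes 1 and 3 gives
$$\mu_1=n_1+\mu_3\qquad\text{and}\qquad\mu_1=n_2+\mu_3.$$
Since $\mu_1\le r$, we get $\mu_1=n_1=n_2=r$.

Now no arc joins a multiple of 4 to a non-multiple. The arcs between non-multiples therefore form a circulation. Its forward arcs have the same total length $2r$ as its backward arcs, and the marks use up this length. Hence long jobs start at multiples of 4, and there are $k$ per round. Also, the marks cover each slot in which a guard rests exactly once. The $r$ such slots of the form $4\tau+2$ belong to the $r$ list guards. ∎

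The following lemma completes the proof of Theorem 2.5.

**Lemma 2.8.** There is a schedule of makespan $T$ if and only if the Monotone Counters instance has a solution.

*Proof.* A main chain *skips* a round if it runs no long job in it.

($\Rightarrow$) By Lemma 2.7, exactly one main chain skips each round, and each chain skips the rounds of its marks. Counter chain $i$ skips $U+q$ rounds in total. Let it skip $y_{i,c}+c-1$ rounds before its $c$th mark. Then $y_{i,c}$ is nondecreasing in $c$. The mark lies in round $\tau_{c,i}+y_{i,c}+c-1$, which belongs to stage $(c,i)$. Hence $y_{i,c}\in D_{i,c}$.

The marks of the clock take the remaining lists in order. The clock runs a long job exactly when a counter chain skips. So the counter chains skip $x_c+k(c-1)$ rounds before round $\tau_{c,0}$, and only $k$ more before round $\tau_{c,k+1}$. These $k$ are the rounds of their $c$th marks. It follows that $\sum_i y_{i,c}=x_c$.

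($\Leftarrow$) Put $y_{i,0}=0$ and $y_{i,q+1}=U$. In the $c$th empty stage, let counter chain $i$ skip $y_{i,c}-y_{i,c-1}$ rounds, using different rounds for different chains. Let it also skip the round of each of its marks. The clock skips all other rounds. Every mark can then run in a round $\tau$ of its list. A plain guard rests in slot $4\tau+1$, and the guard of the list rests in slot $4\tau+2$. ∎

## 3 Forests on a fixed number of machines

**Theorem 3.1.** For in-forests and out-forests, P|prec|$C_{\max}$ is solvable in $n^{f(m,p_{\max})}$ time for a computable function $f$.

By reversing time, it suffices to treat in-forests. Write $p=p_{\max}$. We try all makespans $T\le np$ with $mT\ge\sum_jp_j$ and add $mT-\sum_jp_j$ isolated unit jobs. The task is then to find a full schedule of makespan $T$. From now on, constants and $O(1)$ terms depend only on $m$ and $p$.

The obstacle is that exponentially many job sets can be completed by a given time. Section 3.1 identifies job sets, called pools, whose schedulability is guaranteed by counting conditions. Section 3.2 decomposes a schedule into pools and individually placed jobs. Section 3.3 finds such a decomposition while remembering only a constant number of pools and jobs at a time.

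### 3.1 List scheduling and pools

A *due date* $d_j$ gives job $j$ the *nominal interval* $[\ell_j,d_j)$, where $\ell_j=d_j-p_j$. Due dates are *consistent* if $d_j\le\ell_{j^+}$ whenever both are defined.

Consider a schedule on $k$ machines from some time $\tau_0$ on. An unstarted job is *available* if its predecessors are complete. It *waits* in slot $u$ if it is available at time $u$ but is not started then. A time is *regular* if the free machines receive available jobs in order of nondecreasing due dates, until machines or jobs run out. The next observation underlies the classical analyses of list scheduling on trees [13, 15].

**Observation 3.2.** Let $A$ be closed under predecessors. Each job of $A$ that becomes available at a time $u>\tau_0$ has its own direct predecessor in $A$ completing at $u$. Hence the number of running or waiting jobs of $A$ never increases. If no job of $A$ waits in some slot, then none waits later, as long as jobs of $A$ have priority.

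**Lemma 3.3.** Let the due dates be consistent. Suppose that $j$ waits in slot $u$ and that the times $u-p+1,\dots,u$ are regular and at least $\tau_0$. Then, at each regular time in $[\tau_0,u]$, every free machine receives a job with due date at most $d_j$.

*Proof.* Let $A=\{i\mid d_i\le d_j\}$. Suppose that a job outside $A$ runs in slot $u$. It started at one of the last $p$ times, and no job of $A$ was left waiting then. By Observation 3.2, $j$ could not wait in slot $u$.

So $k$ jobs of $A$ run in slot $u$ while $j$ waits. By Observation 3.2, more than $k$ jobs of $A$ run or wait in every slot from $\tau_0$ to $u$. Thus one of them waits in each of these slots, which implies the claim. ∎

We will fill machines exactly by controlling residues modulo $M=p!$.

**Observation 3.4.** Let $c_1,\dots,c_k\ge Mp^2$ and $r_{i,\lambda}\in\{0,\dots,M-1\}$ satisfy $c_i\equiv\sum_{\lambda=1}^p\lambda r_{i,\lambda}\pmod M$. Suppose that a job set has total length $\sum_ic_i$ and that, for each $\lambda$, its number of jobs of length $\lambda$ is $\sum_ir_{i,\lambda}$ plus a nonnegative multiple of $M$. Then it can be partitioned into sets of lengths $c_1,\dots,c_k$.

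To see this, give part $i$ its $r_{i,\lambda}$ jobs of each length $\lambda$. Then distribute the other jobs in bundles of total length $M$.

Let $G$ be a sufficiently large even constant, determined by the proof of Lemma 3.6.

**Definition 3.5 (pool).** A *pool* consists of

- an interval $[a,e)$ with $e-a>G$;
- *machine intervals* $[a_i,b_i)$ for $i=1,\dots,k$, where $1\le k\le m$, $a\le a_i<a+p$, and $e-p<b_i\le e$;
- a job set $H$ with consistent due dates $d_j\le e$.

Let $\operatorname{load}(\theta)$ be the total length of the parts of the nominal intervals of $H$ that lie before $\theta$. We require:

(P1) $H$ can be partitioned into sets of lengths $b_1-a_1,\dots,b_k-a_k$.

(P2) $\operatorname{load}(\theta)\le k(\theta-a-G)$ whenever $a+G\le\theta<e$.

In particular, $\ell_j\ge a+G$ for all $j\in H$.

**Lemma 3.6.** The jobs of a pool can be scheduled in polynomial time so that they fill the machine intervals exactly, meet their due dates, and respect the direct precedence constraints within $H$. This holds even if up to $mp$ given jobs are *held back* until time $a+p$.

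*Proof.* In this proof, $O(1)$ terms do not depend on $G$. Let $Y=\{j\in H\mid d_j=e\}$. Jobs of $Y$ have no direct successor in $H$, and
$$|Y|=\|H\|-\operatorname{load}(e-1)\ge G-2p.$$

*The rule.* Find a partition as in (P1) by dynamic programming. While scheduling, let $r_{i,\lambda}$ be the number of length-$\lambda$ jobs in part $i$ minus the number started on machine $i$, reduced modulo $M$. An unstarted job of length $\lambda$ is *scarce* if at most $kM$ jobs of that length are unstarted. It is then *permitted* on machine $i$ if $r_{i,\lambda}>0$, or if $r_{i',\lambda}=0$ for all $i'$.

Machine $i$ first becomes free at $a_i$, and free machines are served one by one. Each takes an available permitted scarce job if possible. Otherwise it takes an available non-scarce job with the smallest due date. This rule keeps the number of unstarted jobs of length $\lambda$ equal to $\sum_ir_{i,\lambda}$ plus a nonnegative multiple of $M$. We stop at the first time $\tau$ at which a free machine gets no job, or at $\tau=e-G/2$ if that comes first.

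Count $\tau$ and all times before $\tau_0=a+p$ as irregular. Any other time $u$ is regular unless a scarce job is available at $u$. In that case, some scarce job starts within $[u,u+p]$ or the process stops by then. At most $pkM$ jobs start while scarce, so only $O(1)$ times in $[a,\tau]$ are irregular. Call slot $u$ *good* if the times $u-p+1,\dots,u$ are regular. All but $O(1)$ slots in $[a,\tau)$ are good.

*Jobs outside $Y$ are early.* Put $s_j=\infty$ for unstarted jobs. We show
$$\min(s_j,\tau)\le\ell_j-G+O(1)\qquad\text{for all }j\in H\setminus Y.\tag{3.1}$$
Suppose that $i\notin Y$ waits in a good slot $u$. By Lemma 3.3, all but $O(1)$ of the work before $u$ is spent on jobs with due date at most $d_i$. Hence $k(u-a)\le\operatorname{load}(d_i)+O(1)$, and (P2) gives $u\le\ell_i-G+O(1)$.

From $j$, repeatedly go back to a direct predecessor in $H$ that completes last. In each slot from $a+p$ until time $\min(s_j,\tau)$, a job of the resulting path runs or waits. Let $u$ be the last good slot in which a job $i$ of the path waits. If there is none, let $u=a+p$ and let $i$ be the first job of the path. In both cases, $u\le\ell_i-G+O(1)$. The later good slots before $\min(s_j,\tau)$ are used by the path from $i$ up to, but excluding, $j$. By consistency, there are at most $\ell_j-\ell_i$ of them. This proves (3.1).

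*The process does not stop early.* Suppose that $\tau<e-G/2$. Then all available jobs are scarce, so only $O(1)$ jobs are running, available, or held back. Each unstarted job of $Y$ is reached from one of them by a path in $H$. Hence only $O(1)$ jobs of $Y$ are unstarted.

For large $G$, some job of $Y$ therefore started at a regular time. At that time no job outside $Y$ waited. By Observation 3.2, at most $k-1$ jobs outside $Y$ are running or available at $\tau$. All unfinished work outside $Y$ lies on paths that begin with these jobs. By (3.1), each such job has $\ell_j\ge\tau$, so its path has length at most $e-\tau$.

The unfinished work is thus at most $(k-1)(e-\tau)+O(1)$. No machine has idled, so it is also at least $k(e-\tau-p)$. This gives $e-\tau=O(1)$, a contradiction for large $G$.

So $\tau=e-G/2$. By (3.1), all jobs outside $Y$ complete before $\tau$ and meet their due dates. The unstarted jobs are therefore all available, and each machine has at least $G/2-2p\ge Mp^2$ time left. Observation 3.4 completes the schedule. ∎

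### 3.2 Decomposing a full schedule

**Definition 3.7 (window, rank).** A *window* of a full schedule is an interval $[a,e)$ together with a set of disjoint *lanes*. A lane is a path that runs without a break throughout $[a,e)$ and whose jobs all meet $[a,e)$.

A job is *free* if it runs within $[a,e)$ and is on no lane. Any other non-lane job that meets $[a,e)$ *crosses* $a$ or $e$. Let $k$ be $m$ minus the number of lanes. The *rank* of the window is $k$ plus the number of distinct lengths of free jobs.

No lane job has a free successor. A subinterval of a window inherits the lanes, trimmed to the jobs that meet it. We need two kinds of subintervals.

- A subinterval is *reducible* if some length of a free job does not occur among the free jobs within it, or if a path of free jobs covers it without a break. It then carries a window of smaller rank. In the second case, the path supplies an additional lane.
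- A subinterval $[a',e')$ is *pooled* if the set $H$ of free jobs within it forms a pool with the machine intervals it occupies and the *latest due dates* $d_j=\min(e',\ell_{j^+})$. Here $\ell_{j^+}$ means $s_{j^+}$ if $j^+\notin H$, and $\infty$ if $j$ has no successor.

Subintervals of reducible intervals are reducible. If the window has a free job, then every unit interval is reducible.

**Lemma 3.8.** There is a constant $R$ with the following property. In any window $[a,e)$ with a free job, the free jobs can be rescheduled within the window so that, for some $t'\in[a,e)$:

(i) $[t',e)$ splits into at most $R$ intervals, each reducible or pooled;

(ii) the free jobs completed by $t'$ lie in the subtrees of at most $R$ jobs that meet $[a,e)$.

*Proof.* Let
$$G'=p(G+p+2),\qquad F=m(G'+2p),\qquad\Delta=mp+2Fp,$$
and let $R$ be sufficiently large compared with these numbers. A free job $j$ is *spare* at time $\theta$ if $C_j\le\theta<s_{j^+}$, where $s_{j^+}=\infty$ if $j$ has no successor. Let $t$ be the last time in $[a,e)$ with fewer than $F$ spare jobs. It exists, since no job is spare at $a$.

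Every free job completed by $t+1$ lies in the subtree of a job that is spare at $t$ or runs in slot $t$. Indeed, if it does not run in slot $t$ itself, follow its path to the last free job completed by $t$. That job is spare, or its successor runs in slot $t$, or its successor is on a lane. So (ii) holds whenever the free jobs completed by $t'$ were originally completed by $t+1$.

Cut $[t,e)$ greedily into maximal reducible intervals. If there are at most $R$, take $t'=t$. Otherwise, joining them in pairs gives $\lfloor R/2\rfloor$ disjoint irreducible intervals in $[t,e)$. Each contains a free job of every length that occurs among the free jobs. We now postpone spare jobs to gain enough of a lead to form a pool.

*Step 1: due dates.* Put each lane on its own machine. Each of the other $k$ machines runs free jobs in an interval $[a_i^0,b_i)$. Let $\operatorname{cap}(\theta)=\sum_i\max(0,\theta-a_i^0)$.

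Choose a minimal set $Z$ that contains $F$ spare jobs at every time in $(t,e)$. At most $2F$ jobs of $Z$ are spare at once. Otherwise, one of them would be neither among the $F$ that become spare first nor among the $F$ that stay spare the latest, and could be dropped.

Put $d_j=\min(e,s_{j^+})$ for $j\in Z$, and $d_j=C_j$ for the other free jobs. Then $C_j\le d_j\le s_{j^+}$, so these due dates are consistent. Let $A(\theta)$ be the set of free jobs with $d_j\le\theta$. For $t<\theta<e$, it consists of the free jobs completed by $\theta$, except for the jobs of $Z$ that are spare at $\theta$. Hence
$$\operatorname{cap}(\theta)-\Delta\le\|A(\theta)\|\le\operatorname{cap}(\theta)-F.\tag{3.2}$$

*Step 2: compression.* Let $A_0=A(t+1)$. On the $k$ machines, keep only $A_0$ and the jobs crossing $a$. Reschedule $A_0$ feasibly, starting no job before $a$ or later than originally, so that the sum of starting times is minimum. Let $\tau_0\ge a$ be the first slot with an idle machine.

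Every job of $A_0$ that starts after $\tau_0$ starts at the completion of a direct predecessor. Otherwise, take the earliest exception. The number of running jobs does not increase between $\tau_0$ and its start, so it could start one slot earlier.

Thus all slots from $\tau_0$ on have an idle machine. This gives $\operatorname{cap}(\tau_0)\le\|A_0\|\le\operatorname{cap}(t+1)-(t+1-\tau_0)$. With (3.2), we obtain
$$t+1-\Delta\le\tau_0\le t+1-F/k.\tag{3.3}$$

*Step 3: gaining a lead.* From $\tau_0$ on, schedule all unstarted free jobs on the $k$ machines so that every time is regular. The jobs crossing $a$ count as having due date $-\infty$. Write $s'_j$ and $C'_j$ for the new times. Since $A_0$ has priority, its jobs keep their times from Step 2.

Let $j\notin A_0$ be free with $d_j<e$. If $j$ waits in a slot $u\ge\tau_0+p$, then Lemma 3.3 gives $\operatorname{cap}(u+1)\le\|A(d_j)\|$. By (3.2), $u+1\le d_j-F/k$. If $s'_j\le\tau_0+p$, then (3.3) gives $s'_j\le d_j-F/k+p$. Consequently,
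$$C'_j\le d_j-G',\quad\text{or }j\text{ starts at the completion of a direct predecessor.}\tag{3.4}$$
By induction along paths, $C'_j\le d_j$ for all free jobs with $d_j<e$.

Call a free job *tight* if $d_j<e$ and $C'_j>d_j-G'$. Let $v$ be the maximum of $t+2p$ and the new completion times of tight jobs.

Suppose that $v>t+2p$. For a tight job outside $A_0$, the predecessor in (3.4) is tight or crosses $a$. Going back until we reach a job that is in $A_0$ or crosses $a$, we find a path $j_1,\dots,j_h$ of tight jobs. It runs without a break and has $C'_{j_1}\le t+2p$ and $C'_{j_h}=v$. So $[t+2p,v)$ is reducible in the new schedule.

In the original schedule, the jobs $j_2,\dots,j_h$ run within
$$[d_{j_1},d_{j_h})\subseteq[C'_{j_1},v+G').$$
Their total length is $v-C'_{j_1}$. They therefore miss at most $G'$ slots of $[t+2p,v)$, and each irreducible interval inside $[t+2p,v)$ contains such a slot.

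Whether or not $v>t+2p$, at most $G'+2p+1$ of our irreducible intervals thus begin before $v$. For large $R$, at least $G'+mM+mp+\Delta$ of them lie in $[v,e)$.

No machine idles in a slot $u<v$ of the new schedule. Otherwise, by Observation 3.2, no job waits and some machine idles in every slot from $u$ on. Each job that starts after $u$ then starts when a predecessor completes, so all free jobs complete by $e$. Their total length would be at most $\operatorname{cap}(e)-(e-u)$. But it is at least $\operatorname{cap}(e)-mp$, and $e-u>mp$.

*Step 4: the pool.* Keep the jobs started before $v$, and let $H$ be the set of the other free jobs. Machine $i$ is unused in an interval $[a_i,b_i)$ with $v\le a_i<v+p$. We show that these data form a pool on $[v,e)$.

The free jobs outside $H$ have total length at most $\operatorname{cap}(v)+mp$ and include $A(v)$. By (3.2), at most $mp+\Delta$ of them have a due date after $v$. The irreducible intervals in $[v,e)$ thus supply $H$ with at least $mM$ jobs of every length that occurs. Let $r_{i,\lambda}$ be the original number of free length-$\lambda$ jobs on machine $i$ minus the number it now starts before $v$, reduced modulo $M$. Observation 3.4 gives (P1).

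For (P2), let $Y=\{j\in H\mid d_j=e\}$. No job of $H$ is tight. The nominal interval of a job in $H\setminus Y$ therefore lies at least $G'$ to the right of its interval in Step 3. These jobs contribute at most $k\max(0,\theta-v-G')$ to $\operatorname{load}(\theta)$. This settles $\theta\le e-p$, where $Y$ contributes nothing.

The same bound gives $p|Y|\ge\|H\|-k(e-v-G')\ge k(G'-2p)$, that is, $|Y|\ge k(G+p)$. For $e-p<\theta<e$, we obtain
$$\operatorname{load}(\theta)\le\|H\|-|Y|\le k(e-v)-k(G+p)\le k(\theta-v-G).$$

Schedule $H$ by Lemma 3.6, holding back the direct successors of the jobs that cross $v$. Every free job meets its due date, so together with the non-free jobs we get a full schedule. Raising the due dates of $H$ to the latest ones preserves (P2), so $[v,e)$ is pooled.

Take $t'=\tau_0$. Then (ii) holds, since only jobs of $A_0$ are among the free jobs completed by $t'$. For (i), use at most $\Delta+2p$ unit intervals for $[\tau_0,t+2p)$, then $[t+2p,v)$ if it is nonempty, and then $[v,e)$. ∎

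**Definition 3.9 (plan).** A *plan* gives all jobs consistent nominal intervals within $[0,T)$. It also specifies pools that use these due dates and have disjoint intervals and disjoint job sets. Jobs in no pool are *pinned*. We require:

(Q1) Each slot lies in at most $m$ intervals in total among the machine intervals and the nominal intervals of pinned jobs.

(Q2) If $j$ is pinned and $j^+$ is in a pool on $[a,e)$, then $d_j\le a+p$.

A plan yields a schedule of makespan at most $T$. Run the pinned jobs in their nominal intervals. Apply Lemma 3.6 to each pool, holding back the direct successors of the at most $mp$ pinned jobs that end in $(a,a+p]$.

**Lemma 3.10.** There is a constant $K$ such that, if a full schedule of makespan $T$ exists, then some plan has the following properties.

(i) Each job $j$ of a pool on $[a,e)$ has $d_j=\min(e,\ell_{j^+})$.

(ii) For every $\theta$, one can distinguish at most $K$ pools and at most $K$ jobs $i$ with $\ell_i<\theta$, so that every job $j$ with $\ell_j<\theta$ is in a distinguished pool or in the subtree of a distinguished job.

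*Proof.* We *process* a window $[a,e)$ as follows. Apply Lemma 3.8 to it, then to $[a,t')$, and so on, until no free job remains. Call the intervals $[t',e)$ so obtained *epochs*. A leftover interval without free jobs counts as one more epoch with a single part. Then process the smaller-rank windows on the reducible parts of the epochs recursively.

Process $[0,T)$ without lanes. The pooled intervals become the pools. All other jobs are pinned at their final positions. Once a pooled interval has been created, no job that meets it is moved again or put into another pool. This gives a plan that satisfies (i).

We prove (ii) for the free jobs of each processed window, by induction on its rank. There is nothing to prove without free jobs. Consider the last two epochs that begin before $\theta$, or all such epochs if there are fewer than two.

The free jobs that are completed before both epochs lie in $R$ subtrees, by Lemma 3.8(ii) for the earlier of the two. The roots of these subtrees start before the end of that epoch. Later processing preserves this, also for their nominal intervals. So they have $\ell_i<\theta$.

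Every other free job with $\ell_j<\theta$ meets one of the at most $2R$ parts of the two epochs. For each part, we distinguish

- its pool, or the pools and jobs given by the induction hypothesis;
- its at most $2m$ crossing jobs, as far as they have $\ell_i<\theta$;
- on each of its lanes, the last job with $\ell_i<\theta$.

The bound for rank $\rho$ thus satisfies $K_\rho\le R+2R(K_{\rho-1}+3m+1)$, and ranks are at most $m+p$. ∎

### 3.3 Finding a plan by dynamic programming

We sweep backwards through time and keep track of only a few jobs. The others are recorded by counting. Tracking only the highest trees in this way goes back to the work of Dolev and Warmuth [7] on unit jobs.

Fix a plan as in Lemma 3.10 and let $N=m(G+1)$. A job *covers* the slots of its nominal interval. By Lemma 3.10(i), the nominal intervals along a path within a pool follow each other without gaps.

Order the jobs of each pool $H$ by $\ell_j$, breaking ties arbitrarily. The *origin* of $j\in H$ is the first job from which a path within $H$ leads to $j$. Jobs that cover the same slot have distinct origins. For each slot, *choose* the $N$ covering jobs of $H$ with the earliest origins, or all covering jobs if there are fewer. At most $pN$ chosen jobs cover any one slot, as the following property shows.

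If $j$ is chosen for slot $u$ and $j'\in\{j,j^+\}\cap H$ covers slot $u+1$, then $j'$ is chosen for slot $u+1$. Indeed, take a job that covers $u+1$ and has an earlier origin than $j'$. The path from that origin contains a job that covers $u$ and has an earlier origin than $j$. This map is injective, so there are fewer than $N$ such jobs. In particular, a chosen job is chosen for its last slot, and its direct successor is chosen if it is in $H$.

The *skeleton* consists of the jobs whose subtree contains a pinned job, a chosen job, or jobs of more than $K$ pools. It is closed under successors. A skeleton job is *open* at $\theta$ if $\ell_j<\theta\le\ell_{j^+}$. A non-skeleton job is *detached* at $\theta$ if none of its successors $i$ in the skeleton has $\ell_i<\theta$. A pool is *active* at $\theta$ if it begins before $\theta$ and contains slot $\theta-1$, an open job, or a detached job.

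**Lemma 3.11.** At every $\theta$, there are $O(1)$ open jobs and $O(1)$ active pools.

*Proof.* Apply Lemma 3.10(ii). Open jobs have disjoint subtrees, so at most $K$ of these subtrees contain a distinguished job. Let $j$ be any other open job. Its subtree is disjoint from those of the distinguished jobs, and so it lies within the distinguished pools. It thus contains no pinned job and meets at most $K$ pools. Hence it contains a chosen job of a distinguished pool, say on $[a,e)$.

Follow the path from this chosen job within its pool, up to the last job $i$ with $\ell_i<\theta$. Then $i$ is chosen and lies in the subtree of $j$. Also $\ell_{i^+}\ge\min(\theta,e)$, since otherwise $i^+$ would be a pinned job in that subtree. So $i$ covers slot $\min(\theta,e)-1$. Altogether, at most $K+KpN$ jobs are open.

A detached job $j$ with $\ell_j<\theta$ lies in a distinguished pool or in the subtree of a distinguished non-skeleton job. Each such subtree meets at most $K$ pools. So these detached jobs lie in at most $K+K^2$ pools. This bounds the number of active pools as well. ∎

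*Proof of Theorem 3.1.* We describe a nondeterministic sweep over $\theta=T,\dots,0$ that builds a plan. At $\theta$, it has fixed the nominal intervals and pool memberships of the open jobs, the detached jobs, and the skeleton jobs with $\ell_j\ge\theta$.

*States.* A state stores $\theta$ and the open jobs with their intervals and memberships. For each active pool, it stores

- its interval and its machine intervals;
- the number of its jobs of each length fixed so far;
- the total length and the smallest $\ell_j$ of its detached jobs;
- the total length of the parts after $\theta$ of the nominal intervals of its skeleton jobs.

We allow only as many open jobs and active pools as Lemma 3.11 requires. There are thus $n^{O(1)}$ states.

*Transitions.* The step from $\theta+1$ to $\theta$ has two phases.

First, we check slot $\theta$. All skeleton jobs that cover it are open at $\theta+1$, so we can check (Q1). Suppose that the slot lies in a pool on $[a,e)$, and let $V=\sum_i(b_i-a_i)$. If $\theta\ge a+G$, we require one of the following.

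(α) At least $N$ open jobs of the pool cover slot $\theta$.

(β) All jobs of the pool that are detached at $\theta+1$ have $\ell_j>\theta$. Their total length, plus that of the parts after $\theta$ of the pool's skeleton intervals, is at least $V-k(\theta-a-G)$.

If $\theta=a$, we check (P1) from the stored counts and discard the pool.

Second, we replace each open job with $\ell_j=\theta$ by a guessed set of its direct predecessors. We guess their intervals and memberships, as well as any new pools. New pools must lie in $[0,\theta)$, and all stored pools must have disjoint intervals. The subtrees of the remaining direct predecessors become detached, and we distribute their jobs among the active pools. Throughout, we enforce consistency, (Q2), and that each nominal interval lies in $[0,T)$ and in the interval of its pool, if any.

The distribution affects only $O(1)$ polynomially bounded numbers of the state. For each job and each value of its due date, the set of all effects that its subtree can have is computable bottom-up in polynomial time, adding one direct predecessor at a time. Hence all transitions can be listed in polynomial time.

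The initial states arise in the same way, by treating the jobs without successor as direct predecessors of a dummy job that starts at $T$. We accept at $\theta=0$, when no open job or active pool remains.

*Soundness.* An accepting run fixes each job exactly once and checks everything but (P2) directly. For a pool $H$, let $W(\theta)=\|H\|-\operatorname{load}(\theta)$. By (P1), $\|H\|=V$. So (P2) says that
$$W(\theta)\ge V-k(\theta-a-G)\qquad\text{for }a+G\le\theta<e.$$
Condition (β) implies this inequality. Condition (α) gives $W(\theta)\ge W(\theta+1)+N$. For $\theta=e-1$, this suffices because $V\le k(e-a)$ and $N\ge k(G+1)$. For smaller $\theta$, it suffices by downward induction. The run therefore yields a plan.

*Completeness.* Follow the plan of Lemma 3.10 with the skeleton defined above. Suppose that (α) fails at a slot $\theta$ of a pool $H$. Then every job of $H$ that covers $\theta$ is chosen.

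Suppose that some $j\in H$ with $\ell_j\le\theta$ is detached at $\theta+1$. Follow its path up to the last job $i$ with $\ell_i\le\theta$. These jobs are not in the skeleton, hence not pinned, and hence in $H$. By Lemma 3.10(i), $i$ covers $\theta$. So $i$ is chosen, a contradiction.

Conversely, every non-skeleton job with $\ell_j>\theta$ is detached at $\theta+1$. The sum in (β) thus equals $W(\theta)$, and (β) follows from (P2). So the run is accepting.

A search of the state graph finds an accepting run in $n^{O(1)}$ time if one exists. Backtracking recovers a plan, and Lemma 3.6 turns it into a schedule. All constants above are computable from $m$ and $p$. ∎

## 4 Conclusion

For chains and forests, bounding only the processing times or only the number of machines leaves makespan minimization NP-hard, even strongly so (Theorem 2.2 and [10]). Bounding both makes it polynomial-time solvable. The degree of our polynomial is very large, and we have not tried to optimize it. By Theorem 2.5, it must grow with $m$ already for $p_{\max}=4$, unless FPT = W[1].

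We leave open whether chains of jobs of lengths 1 and 2 are fixed-parameter tractable parameterized by their number, and whether forests on a fixed number of machines are fixed-parameter tractable parameterized by $p_{\max}$.
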